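# The Price of Transitivity in Similarity Learning for Pointwise ROC Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharing a label is an equivalence relation, yet the optimal test of whether two observations share a label is in general not transitive. We determine how much of the optimal ROC curve is lost when decisions must come from a partition of the input space, as they do in classification, clustering and hashing. With $K$ classes, the answer is governed by the constant $\gamma_K=1+K/(2\sqrt{K-1})$. It is the exact worst-case loss factor in true positive rate for all large $K$. For every $K$, it is the exact loss factor in the ratio of true to false positive rates when the false positive rate is halved. It is also, for every $K$, the exact price of restricting pointwise ROC optimization to positive semidefinite kernels. For equiprobable classes, we further determine the worst-case loss at every point of the ROC plane, up to universal constants. In particular, a true positive rate of $1$ can fall to order $K^{-1/3}$, and no lower.

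## 1. Introduction

A verification system receives two observations and decides whether they belong to the same class. Vogel, Bellet and Clémençon (2018) formalized its design as *pointwise ROC optimization*, in which one seeks the largest true positive rate compatible with a false positive rate $\alpha$. The solution accepts a pair when the posterior probability of a common label exceeds a threshold. Their generalization bound has an estimation term, which they analyze, and a bias term, which measures what is lost by searching in a restricted family of rules.

In many applications the restriction is structural. A system that groups photographs by identity, merges duplicate records or compares hash values makes transitive decisions. The optimal rule need not: an ambiguous observation may match two others that are clearly different from each other. Practitioners report that enforcing transitivity can be very costly (Pavani et al., 2026).

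In this paper, we ask how costly it *has* to be. How far below the optimal ROC curve can the best transitive rule lie, when it is chosen with full knowledge of the distribution? In other words, how much more can a similarity function do than any method that labels each observation and compares the labels? We have not found this question in the literature. Our contributions are the following.

**Sharp universal constants.** We show that the loss is bounded in terms of the number of classes alone, and we identify the optimal constant $\gamma_K\sim\sqrt K/2$. The same constant applies to the much larger family of positive semidefinite kernels. The triangle inequality, by contrast, costs at most a factor $2$.

**The loss at every operating point.** For equiprobable classes, suppose the optimal curve passes through $(\alpha,\tau)$. We determine the true positive rate that a transitive rule is guaranteed to reach at level $\alpha$, with matching bounds and no logarithmic factor. There are four regimes.

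Section 2 sets up the problem and reviews related work. Sections 3 and 4 state the two groups of results, and Section 5 works out extremal examples. The remaining proofs are in the supplementary material.

## 2. Background and Preliminaries

We write $\mathbb I_V$ for the indicator of a set $V$, and $a_+=\max(a,0)$.

### 2.1 Probabilistic Framework

Let $(X,Y)$ and $(X',Y')$ be independent and identically distributed in $\mathcal X\times\{1,\dots,K\}$, where $K\ge2$ and every class has positive probability. Let $\mu$ be the law of $X$, $\mu_k$ its law given $Y=k$, and $u(x)$ the vector of posterior probabilities $u_k(x)=\mathbb P\{Y=k\mid X=x\}$. The posterior probability of a common label is $\eta(x,x')=\langle u(x),u(x')\rangle$.

**Pointwise ROC optimization.** A *rule* is a symmetric measurable function $S:\mathcal X^2\to[0,1]$, read as the probability of accepting a pair. Its true and false positive rates are
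$$R^+(S)=\mathbb E[S(X,X')\mid Y=Y'],\qquad R^-(S)=\mathbb E[S(X,X')\mid Y\ne Y'].$$
For a family $\mathcal C$ of rules and $\alpha\in(0,1)$, set
$$\mathrm{ROC}_{\mathcal C}(\alpha)=\sup\{R^+(S):S\in\mathcal C,\ R^-(S)\le\alpha\}.\tag{1}$$
We write $\mathrm{ROC}^*$ when $\mathcal C$ contains all rules. The bias term in Theorem 1 of Vogel et al. (2018) is $\mathrm{ROC}^*(\alpha)-\mathrm{ROC}_{\mathcal C}(\alpha)$.

**Three structural constraints.** We consider three convex families.

- *Transitive rules*, with value $\mathrm{ROC}_{\rm tr}$, are convex combinations of the rules $\sum_j\mathbb I_{V_j\times V_j}$, where the *cells* $V_j$ are finitely many disjoint measurable sets. A partition is thus drawn once and applied to all pairs. Points outside the cells are rejected.
- *Kernels*, with value $\mathrm{ROC}_{\ker}$, are the positive semidefinite rules. Examples are Gaussian kernels, cosine similarities of nonnegative embeddings, indicators of arbitrary equivalence relations, and collision probabilities of randomized classifiers.
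- *Metric rules*, with value $\mathrm{ROC}_{\rm met}$, are those for which $1-S$ satisfies the triangle inequality.

Transitive rules belong to both other families. We do not require $S(x,x)=1$, which makes no difference when $\mu$ has no atoms.

**Centered coordinates.** Put
$$\kappa=\frac1{K-1},\qquad \xi(x)=\sqrt{1+\kappa}\,\Big(u(x)-\frac{\mathbf 1}{K}\Big),\qquad s(x,x')=\langle\xi(x),\xi(x')\rangle .$$
Then $\xi(x)$ lies in a regular simplex whose vertices $e_1,\dots,e_K$ are unit vectors, and
$$(1+\kappa)\eta=\kappa+s,\qquad(1+\kappa)(1-\eta)=1-s.\tag{2}$$
Inside expectations, functions of two variables are evaluated at $(X,X')$. For equiprobable classes,
$$R^+(S)=K\,\mathbb E[S\eta]=\kappa^{-1}\mathbb E[S(\kappa+s)],\qquad R^-(S)=\mathbb E[S(1-s)]\le2\,\mathbb E[S].\tag{3}$$

### 2.2 Connections to Existing Work

The optimality of $\eta$ and its relation to classification were studied by Mahamud and Hebert (2003) and Breuel (2007). Bao et al. (2022) relate pairwise and pointwise errors for two classes. Zhou et al. (2024) bound the approximation error of networks that imitate the thresholded inner product, and so are not required to be transitive.

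Turning pairwise decisions into a partition is the subject of correlation clustering (Bansal et al., 2004; Ailon et al., 2008), including versions with asymmetric errors (Jafarov et al., 2020). There the benchmark is the best partition, whereas ours is the best unconstrained rule.

The closest result is due to Ailon and Liberty (2009). They convert any pairwise predictor into a random clustering with at most twice as many expected errors against the ground truth. With equiprobable classes, this error is proportional to $(1-R^+)+(K-1)R^-$, which equals $1$ for the rule that rejects everything. The guarantee is therefore void once $R^+\le1/2$ or $(K-1)R^-\ge1/2$. Our bounds hold in the whole ROC plane and respect the false positive constraint.

Transitive rules are essentially the similarities realizable by locality sensitive hashing (Charikar, 2002). Chierichetti et al. (2017) study how well these can approximate a given similarity multiplicatively on every pair. We only ask to preserve two error rates.

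Our proofs borrow several standard devices: clusters grown around a pivot (Ailon et al., 2008), the use of Cauchy–Schwarz on neighborhoods as in dependent random choice (Fox and Sudakov, 2011), decomposition by density (see Tatti and Gionis, 2015), and polynomial designs (Nisan and Wigderson, 1994).

## 3. Universal Guarantees

The results of this section hold for arbitrary class probabilities. Let
$$\gamma_K=1+\frac{K}{2\sqrt{K-1}}=1+\frac{1+\kappa}{2\sqrt\kappa}.$$

**Theorem 1.** *For every distribution with $K$ classes and every $\alpha\in(0,1)$:*

1. $\mathrm{ROC}^*(\alpha)\le2\gamma_K\,\mathrm{ROC}_{\rm tr}(\alpha/2)$;
2. $\mathrm{ROC}^*(\alpha)\le(1+\sqrt K)\,\mathrm{ROC}_{\rm tr}(\alpha)$;
3. $\mathrm{ROC}^*(\alpha)\le\gamma_K\,\mathrm{ROC}_{\rm tr}(\alpha)$, *provided that $K=2$ or $K\ge2\cdot10^8$.*

The first statement says that, at half the false positive rate, transitivity divides the ratio $R^+/R^-$ by at most $\gamma_K$. For kernels, no halving and no condition on $K$ are needed.

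**Theorem 2.** *For every distribution with $K$ classes and every $\alpha\in(0,1)$, we have $\mathrm{ROC}^*(\alpha)\le\gamma_K\,\mathrm{ROC}_{\ker}(\alpha)$.*

The constant $\gamma_K$ cannot be lowered in any of these statements.

**Proposition 1.** *Let $K\ge2$, $\beta\ge1$ and $0<c<\gamma_K$. There are a distribution with $K$ equiprobable classes and a level $\alpha$ such that $\mathrm{ROC}^*(\alpha)>\beta c\,\mathrm{ROC}_{\ker}(\alpha/\beta)$.*

The constant has a geometric origin. Suppose the points of a cell have average inner product $t>0$ with some vector $\xi(z)$. Their mean then has norm at least $t$, so their average inner product with each other is at least $t^2$. By (2), the odds of a common label at inner product $t$ are $\Lambda(t)=(\kappa+t)/(1-t)$. The identity
$$\gamma_K(\kappa+t^2)-(1+t)(\kappa+t)=(\gamma_K-1)(t-\sqrt\kappa)^2\tag{4}$$
shows that $\gamma_K=\sup_{0<t<1}\Lambda(t)/\Lambda(t^2)$. The work in the proofs is to assemble many overlapping cells of this kind into one rule without further loss.

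The triangle inequality is a much weaker constraint.

**Proposition 2.** *One always has $\mathrm{ROC}^*(\alpha)\le2\,\mathrm{ROC}_{\rm met}(\alpha)$. For $K\ge5$ and $\alpha=4/K$, there is a distribution with $\mathrm{ROC}^*(\alpha)=1$ and $\mathrm{ROC}_{\rm met}(\alpha)\le(1+\alpha)/2$.*

**Remark 1 (On thresholding).** The statements on kernels and metrics concern the value of problem (1), and hence its bias term. They do not limit rules obtained by thresholding a kernel afterwards: $\eta$ is itself a kernel. Such rules, however, no longer satisfy the constraint.

## 4. The Price at a Given Operating Point

The distributions in Proposition 1 have very small true positive rates, so one may hope for better guarantees at useful operating points. We now assume equiprobable classes and set $\nu=K\alpha$. This is roughly the expected number of false matches when a query is compared with one template per class. Define
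$$\psi(\nu,\tau)=\min\Big\{\tau,\ \frac{\tau^2}{\min(\nu,\nu^{1/3})},\ \frac{\tau^{3/2}}{\nu^{1/2}}\Big\}=\begin{cases}\tau&\text{if }\nu\le\tau,\\ \tau^2/\nu&\text{if }\tau\le\nu\le1,\\ \tau^2/\nu^{1/3}&\text{if }1\le\nu\le\tau^{-3},\\ \tau^{3/2}/\nu^{1/2}&\text{if }\nu\ge\tau^{-3}.\end{cases}$$

**Theorem 3.** *There are universal constants $c,C>0$ such that the following holds for all $K\ge2$, $\alpha\in(0,1)$ and $\tau\in[\alpha,1]$.*

1. *Every distribution with $K$ equiprobable classes and $\mathrm{ROC}^*(\alpha)\ge\tau$ satisfies*
$$\mathrm{ROC}_{\rm tr}(\alpha)\ge c\,\big(\alpha+\psi(K\alpha,\tau)\big).$$
2. *Some such distribution satisfies*
$$\mathrm{ROC}_{\rm tr}(\alpha)\le\mathrm{ROC}_{\ker}(\alpha)\le C\,\big(\alpha+\psi(K\alpha,\tau)\big).$$

The proof of the first part starts from a greedy partition into dense cells. If this partition performs poorly, then two observations of one class rarely both give a large posterior probability to their label. This in turn limits the performance of every rule.

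**Remark 2 (When transitivity is cheap).** The *precision* at $(\alpha,\tau)$, that is, the fraction of accepted pairs that are genuine, equals $\tau/(\tau+(K-1)\alpha)$. By Theorem 3, the worst-case loss factor is bounded in exactly two situations. Either the precision is bounded away from zero, or $\tau=O(\alpha)$ and the rule is within a constant factor of random guessing.

**Remark 3 (Accurate verifiers).** For $\tau\ge1/2$, the guaranteed rate is of order $\alpha+\min\{1,(K\alpha)^{-1/2}\}$. Its minimum has order $K^{-1/3}$ and is reached at $\alpha=K^{-1/3}$. A verifier can therefore miss no genuine pair and have a vanishing false positive rate, while every transitive rule at the same level misses almost all genuine pairs.

## 5. Illustrative Examples

In this section classes are equiprobable and $\mathcal X$ is finite. Write $S_A=S\,\mathbb I_{A\times A}$. If $S$ is a kernel, then $S\eta$ is positive semidefinite by Schur's product theorem. The triangle inequality for the associated seminorm gives, for any partition $(A_i)$ of $\mathcal X$,
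$$\sqrt{R^+(S)}\le\sum_i\sqrt{R^+(S_{A_i})}.\tag{5}$$

### 5.1 Sharp and Blurred Observations

Fix $\sigma\in(0,1)$. With probability $\varepsilon$ the observation is sharp, and $X=(0,Y)$. Otherwise it is blurred, and $X=(1,\tilde Y)$, where $\tilde Y=Y$ with probability $\sigma$ and $\tilde Y$ is a uniform label with probability $1-\sigma$. Thus $\xi(0,k)=e_k$ and $\xi(1,k)=\sigma e_k$.

Accept exactly the pairs $\{(0,k),(1,k)\}$. By (3), this rule has false positive rate $\alpha=2\varepsilon(1-\varepsilon)(1-\sigma)/K$ and true positive rate $\alpha\Lambda(\sigma)/\kappa$.

Now let $S$ be a kernel with $R^-(S)\le\alpha/\beta$. Pairs of sharp observations contribute at most $\varepsilon^2$ to $R^+(S)$, and pairs of blurred observations have $s\le\sigma^2$. By (3) and (5), as $\varepsilon\to0$,
$$R^+(S)\le\Big(\varepsilon+\sqrt{\frac{\alpha\Lambda(\sigma^2)}{\beta\kappa}}\Big)^2=(1+o(1))\frac{\alpha\Lambda(\sigma^2)}{\beta\kappa}.$$
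Choosing $\sigma$ with $\Lambda(\sigma)/\Lambda(\sigma^2)>c$ proves Proposition 1.

### 5.2 Lists of Candidates

An *$m$-list* is a uniformly random $m$-element set of labels containing $Y$. Suppose that $X$ is an $m$-list, and accept two lists when they intersect. This rule has $R^+=1$, and hence $R^-\le\mathbb E[S]\le m^2/K$. For $m=1$ it has $R^-=0$. Kernels do much worse.

**Lemma 1.** *Suppose that the event $\{X\in A\}$ has probability $\pi$ and is independent of $Y$, and that on this event $X$ is an $m$-list. Then every kernel satisfies $R^+(S_A)\le R^-(S_A)+\pi^2/m$.*

Taking $\pi=1$ and $m=\lfloor K^{1/3}\rfloor$ gives the example of Remark 3.

Lists also prove Proposition 2. Its first claim holds because $1-S/2$ takes values in $[1/2,1]$, so that $S/2$ is a metric rule for any rule $S$. For the second claim, take $m=2$, so that $\mathrm{ROC}^*(4/K)=1$. Draw a uniform ordered pair $(k,l)$ of distinct labels, put $X_0=\{k,l\}$, and draw $X_1\sim\mu_k$ and $X_2\sim\mu_l$ independently. Then $(X_0,X_1)$ and $(X_0,X_2)$ are distributed as pairs with equal labels, and $(X_1,X_2)$ as a pair with different labels. The triangle inequality gives $1-R^-\le2(1-R^+)$, as required.

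### 5.3 Comparing Bayes Labels

The obvious transitive rule compares the outputs of the Bayes classifier. It can lose a factor of order $K$, so it does not achieve Theorem 1.

Let $K\ge5$ and $\mathcal X=\{2,\dots,K\}\cup\{*\}$. Given $Y=1$, let $X$ be uniform on $\{2,\dots,K\}$. Given $Y=k\ge2$, let $X=k$ with probability $2/(K-1)$, and $X=*$ otherwise. The single cell $\{2,\dots,K\}$ has $R^+\ge1/K$ and $R^-\le\alpha:=18/K^2$.

The Bayes label of $k$ is $k$. Consider any rule at level $\alpha$ that accepts only pairs with equal Bayes labels. The pairs $(k,k)$ contribute at most $9/(K(K-1))$ to its true positive rate. Pairs involving $*$ have $\eta\le1/(K-1)$ and contribute at most $2\alpha$. The total is $O(K^{-2})$.

## 6. Conclusion

We have measured how much of the optimal ROC curve survives when similarity decisions must be transitive, positive semidefinite or metric. The first two constraints cost a factor $\gamma_K\sim\sqrt K/2$ in the worst case, and order $K^{1/3}$ for accurate verifiers with equiprobable classes. The third costs at most $2$.

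One case is not settled exactly. For $3\le K<2\cdot10^8$, we only show that the price of transitivity at an unchanged level lies between $\gamma_K$ and $1+\sqrt K$. We expect it to equal $\gamma_K$.

# SUPPLEMENTARY MATERIAL

## A. Technical Proofs

### A.1 Preliminary Results

**Reduction to a finite space.** Cut the probability simplex into finitely many measurable pieces of diameter at most $\delta$, and let $X_\delta$ be the piece containing $u(X)$. The posterior given $X_\delta$ is $\mathbb E[u(X)\mid X_\delta]$, so the corresponding pairwise posterior satisfies $|\eta_\delta-\eta|\le2\delta$.

A transitive rule or kernel for $X_\delta$ is also one for $X$. Conversely, for any rule $S$, the rule $S_\delta=\mathbb E[S\mid X_\delta,X'_\delta]$ satisfies $\mathbb E[S_\delta]=\mathbb E[S]$ and $\mathbb E[S_\delta\eta_\delta]=\mathbb E[S\eta_\delta]$. Its two rates thus tend to those of $S$ as $\delta\to0$. If $R^-(S)\le\alpha$, multiplying $S_\delta$ by a factor tending to $1$ makes it feasible at level $\alpha$. Hence $\mathrm{ROC}^*(\alpha)$ for $X_\delta$ converges to $\mathrm{ROC}^*(\alpha)$ for $X$.

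It therefore suffices to prove Theorems 1, 2 and 3(1) when $\mathcal X$ is finite and every point has positive mass. We assume this from now on.

**Notation.** Write $\gamma=\gamma_K$. For $\lambda\ge0$ and $c\ge1$, define the increasing affine function
$$\ell_c(t)=c(\kappa+t)-\lambda(1-t),$$
and set
$$g=\ell_1(s)_+,\qquad G=\mathbb E[g],\qquad H_c(\mathcal C)=\sup_{S\in\mathcal C}\mathbb E[S\,\ell_c(s)].$$
For a nonzero function $f\ge0$ on $\mathcal X$, let $\bar\xi_f=\mathbb E[f\xi]/\mathbb E[f]$ and
$$W_c(f)=\mathbb E[f(X)f(X')\ell_c(s)]=(\mathbb Ef)^2\,\ell_c(\|\bar\xi_f\|^2).$$
We write $W_c(V)$ for $W_c(\mathbb I_V)$, with $W_c(\emptyset)=0$. For $t\in[0,1]$, identity (4) and direct expansion give
$$\ell_\gamma(t^2)\ge(1+t)\,\ell_1(t),\tag{6}$$
$$\ell_c(t^2)-2\ell_1(t)=ct^2-2t+(c-2)\kappa+\lambda(1-t)^2.\tag{7}$$

**Lemma 2.** *Let $\mathcal C$ be a convex family containing $0$, and let $\beta\ge1$. If $G\le\beta H_c(\mathcal C)$ for all $\lambda\ge0$, then $\mathrm{ROC}^*(\alpha)\le\beta c\,\mathrm{ROC}_{\mathcal C}(\alpha/\beta)$.*

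*Proof.* By (2), $A(S)=\mathbb E[S(\kappa+s)]$ and $B(S)=\mathbb E[S(1-s)]$ are fixed positive multiples of $R^+(S)$ and $R^-(S)$. The function $h(b)=\sup\{A(S):S\in\mathcal C,\ B(S)\le b\}$ is concave and nondecreasing. Given $b>0$, choose $\lambda\ge0$ such that $\lambda/c$ is a supergradient of $h$ at $b$. Then $H_c(\mathcal C)\le c\,h(b)-\lambda b$. Any rule with $B(S)\le\beta b$ therefore satisfies $A(S)\le G+\lambda\beta b\le\beta c\,h(b)$. ∎

**Lemma 3.** *Let $r,\Gamma>0$. Suppose that $\ell_c(t^2)\ge\Gamma\ell_1(rt)$ for all $t\in[0,1]$ with $\ell_1(rt)>0$. If $\|\xi(z)\|\le r$ and $f\ge0$ is supported on $N(z)=\{x:g(z,x)>0\}$, then*
$$W_c(f)\ge\Gamma\;\mathbb E[f]\;\mathbb E[f(X)g(z,X)].$$

*Proof.* Assume $f\ne0$ and put $t=\|\bar\xi_f\|$. Then
$$0<\mathbb E[f(X)g(z,X)]=\mathbb E[f]\,\ell_1(\langle\xi(z),\bar\xi_f\rangle)\le\mathbb E[f]\,\ell_1(rt).$$
Since $W_c(f)=(\mathbb Ef)^2\ell_c(t^2)$, the claim follows. ∎

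By (6), Lemma 3 always applies with $c=\gamma$ and $r=\Gamma=1$.

**Lemma 4.** *Let $g'\ge0$ be symmetric, let $\rho>0$, and put $D_U(x)=\mathbb E[g'(x,X')\mathbb I_U(X')]$. Suppose that every set $U$ with $g'\not\equiv0$ on $U\times U$ has a nonempty subset $V$ with $W_c(V)\ge2\rho\,\mathbb E[D_U\mathbb I_V]$. Then $H_c({\rm tr})\ge\rho\,\mathbb E[g']$.*

*Proof.* Start from $U=\mathcal X$. Make $V$ a cell, remove it from $U$, and repeat until $g'$ vanishes on $U\times U$. Each step decreases $\mathbb E[g'\mathbb I_{U\times U}]$ by at most $2\mathbb E[D_U\mathbb I_V]\le W_c(V)/\rho$. Sum over the steps. ∎

### A.2 Proof of Theorem 1

Write $H_c=H_c({\rm tr})$. Suppose that Lemma 3 applies with $r=1$ and some $\Gamma$. Take $g'=g$. Given $U$, let $z$ maximize $D_U$ over $U$, and put $V=N(z)\cap U$. Then
$$W_c(V)\ge\Gamma\mu(V)D_U(z)\ge\Gamma\,\mathbb E[D_U\mathbb I_V],$$
so Lemma 4 gives
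$$H_c\ge\Gamma G/2.\tag{8}$$

**Statements 1 and 2.** Taking $c=\gamma$ and $\Gamma=1$ in (8), Lemma 2 gives the first statement. For $c=1+\sqrt K$ we have $c(c-2)\kappa=1$, so $ct^2-2t+(c-2)\kappa$ is a perfect square. By (7) we may take $\Gamma=2$, which gives the second statement.

For $c>2$, the right side of (7) is also at least $(c-2)t^2-2t(1-t)+\lambda(1-t)^2$. Hence, again by (8),
$$\lambda(c-2)\ge1\quad\Longrightarrow\quad G\le H_c.\tag{9}$$

**Statement 3.** By Lemma 2, we must show that $G\le H_\gamma$ for every $\lambda$.

Suppose first that $\lambda\le(\gamma-1)\kappa$. We have $g\le\kappa+s$ and $\mathbb E[s]=\|\mathbb E\xi\|^2\ge0$. The single cell $\mathcal X$ then gives
$$W_\gamma(\mathcal X)\ge\gamma(\kappa+\mathbb E[s])-\lambda\ge\kappa+\mathbb E[s]\ge G.$$

For $K=2$ we have $\kappa=1$ and $\gamma=2$, so only $\lambda>1$ remains. Here $\xi$ is a scalar in $[-1,1]$, and the zero $q$ of $\ell_1$ is positive. The function $g$ vanishes outside the squares of the two cells $\{\xi>q\}$ and $\{\xi<-q\}$. On either cell $V$ we have $g(x,x')\le\ell_1(|\xi(x')|)$. With $t=\mathbb E[|\xi|\mid V]$, inequality (6) gives $\mathbb E[g\mathbb I_{V\times V}]\le\mu(V)^2\ell_1(t)\le W_\gamma(V)$. This settles $K=2$.

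Now let $K\ge2\cdot10^8$. Then $\gamma\ge1+\sqrt K/2>7000$ and $\gamma^2\kappa\ge1/4$. By (9), we may assume that
$$(\gamma-1)\kappa<\lambda<1/(\gamma-2).$$
Let $L=\{x:\|\xi(x)\|\le1/5\}$ and $M=\mathcal X\setminus L$. Put $g_2=g\,\mathbb I_{M\times M}$ and $g_1=g-g_2$. It suffices to prove that $H_\gamma\ge2\mathbb E[g_i]$ for $i=1,2$.

*Pairs meeting $L$.* For $t\in[0,1]$,
$$\ell_\gamma(t^2)-16\,\ell_1(t/5)\ge\gamma t^2-\tfrac{16}5(1+\lambda)t+(\gamma-16)\kappa+15\lambda\ge\gamma t^2-\tfrac72t+15\gamma\kappa.$$
The last polynomial has discriminant at most $49/4-15<0$. So Lemma 3 applies with $\Gamma=16$ to every $z\in L$.

Take $g'=g_1$ in Lemma 4. Given $U$, let $a$ and $b$ be the maxima of $D_U$ on $U\cap M$ and $U\cap L$, with $\max\emptyset=0$. We choose a pivot $z$ and put $V=\{x\in U:g_1(z,x)>0\}$.

- If $a\ge4b$, let $z\in U\cap M$ attain $a$. Then $V\subset L$, so $W_\gamma(V)\ge\mu(V)a\ge4\mathbb E[D_U\mathbb I_V]$.
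- If $a<4b$, let $z\in U\cap L$ attain $b$. Then $D_U\le4b$ on $U$, so $W_\gamma(V)\ge16\mu(V)b\ge4\mathbb E[D_U\mathbb I_V]$.

Hence $H_\gamma\ge2\mathbb E[g_1]$.

*Pairs inside $M$.* Assume $M\ne\emptyset$ and let $y=\kappa+\|\mathbb E[\xi\mid M]\|^2$, so that $\mathbb E[g_2]\le\mu(M)^2y$. If $(\gamma-2)y\ge\lambda$, then $W_\gamma(M)\ge\mu(M)^2(\gamma y-\lambda)\ge2\mathbb E[g_2]$.

Otherwise $y<(\gamma-2)^{-2}\le5/K$. Each $\xi(x)$ is a convex combination of the $e_k$, so $\max_k\langle\xi(x),e_k\rangle\ge\|\xi(x)\|^2$. We can thus split $M$ into cells $M_1,\dots,M_K$ with $\langle\xi,e_k\rangle\ge1/25$ on $M_k$. The mean of $\xi$ on each nonempty cell has norm at least $1/25$. Therefore
$$H_\gamma\ge\Big(\frac\gamma{625}-\lambda\Big)\sum_k\mu(M_k)^2\ge\frac{10\,\mu(M)^2}K\ge2\mathbb E[g_2].\qquad∎$$

### A.3 Proof of Theorem 2

Fix $\lambda$. Let $\mathcal P$ be the convex cone generated by the functions $f(x)f(x')$ with $f\ge0$. Its elements satisfying $S(x,x)\le1$ for all $x$ are kernels. These finitely many constraints hold strictly at $S=0$. Lagrangian duality thus provides $\phi:\mathcal X\to[0,\infty)$ such that
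$$\mathbb E[S\ell_\gamma(s)]+\mathbb E[\phi(X)(1-S(X,X))]\le H_\gamma(\ker)\qquad\text{for all }S\in\mathcal P.$$
Taking $S=0$ gives $\mathbb E[\phi]\le H_\gamma(\ker)$. Taking large multiples of $f(x)f(x')$ gives $W_\gamma(f)\le\mathbb E[\phi f^2]$ for all $f\ge0$.

Let $\phi_\varepsilon=\phi+\varepsilon$ with $\varepsilon>0$. For $z\in\mathcal X$, take $f=\mathbb I_{N(z)}/\phi_\varepsilon$. By Lemma 3,
$$\mathbb E[f]\;\mathbb E\Big[\frac{g(z,X)}{\phi_\varepsilon(X)}\Big]\le W_\gamma(f)\le\mathbb E[\phi_\varepsilon f^2]=\mathbb E[f].$$
So $\mathbb E[g(z,X)/\phi_\varepsilon(X)]\le1$ for every $z$, the case $N(z)=\emptyset$ being trivial. Using $1\le(a+1/a)/2$ and the symmetry of $g$,
$$G\le\mathbb E\Big[g(X,X')\frac{\phi_\varepsilon(X)}{\phi_\varepsilon(X')}\Big]\le\mathbb E[\phi_\varepsilon]\le H_\gamma(\ker)+\varepsilon.$$
Let $\varepsilon\to0$ and apply Lemma 2. ∎

### A.4 Proof of Theorem 3, Part 1

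Let $T=\mathrm{ROC}_{\rm tr}(\alpha)$. The constant rule $\alpha$ is transitive, so $T\ge\alpha$. It remains to bound $T$ below by a multiple of $\psi(\nu,\tau)$. Fix a rule $S$ with $R^-(S)\le\alpha$ and $R^+(S)\ge\tau$. Any transitive rule $S'$ becomes feasible after multiplication by $\alpha/(\alpha+R^-(S'))$, so
$$R^+(S')\le T+T\,R^-(S')/\alpha.\tag{10}$$

**The case $\nu\le1$.** Take $c=2+\sqrt{\nu/T}$ and $\lambda=c\kappa T/\alpha$. Then $\lambda(c-2)\ge\kappa K\ge1$. By (3), (9) and (10),
$$\kappa\tau-\lambda\alpha\le G\le H_c({\rm tr})\le c\kappa T.$$
Thus $\tau\le4T+2\sqrt{\nu T}$, and $T\ge\min\{\tau/8,\ \tau^2/(16\nu)\}$.

**The case $\nu\ge1$.** For $V\subset\mathcal X$, put $v(V)=(\mu_k(V))_{k\le K}$ and $d(V)=K\mu(V)$. Let $\zeta=2T/\nu$. We have $R^+(\mathbb I_{V\times V})=\|v(V)\|^2/K$ and $R^-(\mathbb I_{V\times V})\le2\mu(V)^2$. So (10) implies, for any disjoint cells $V_j$,
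$$\frac1K\sum_j\big(\|v(V_j)\|^2-\zeta\,d(V_j)^2\big)\le T.\tag{11}$$

*Step 1: decomposition by density.* Call $(\|v(V)\|^2-\zeta d(V)^2)/d(V)$ the density of a nonempty set $V$. Repeatedly remove a subset of maximal density from the remaining points, as long as this density is positive. Let $\varphi(x)$ be the density of the removed set containing $x$, and let $\varphi(x)=0$ if $x$ is never removed. By (11), $\mathbb E[\varphi]\le T$. Moreover, every nonempty $V$ satisfies
$$\|v(V)\|^2\le\zeta\,d(V)^2+d(V)\max_V\varphi.\tag{12}$$
Indeed, $V$ was a candidate at the first step that removed one of its points. If there is no such step, its density is at most $0$.

*Step 2: the posterior of the true label.* Let $\mathbb P_+$ and $\mathbb E_+$ denote conditioning on $Y=Y'$. Under $\mathbb P_+$, the label is uniform, and $X,X'$ are independent with law $\mu_Y$ given the label. Explicitly,
$$\mathbb P_+\{X=x,\ X'=x',\ Y=k\}=\mu(x)\,u_k(x)\,\mu_k(x').\tag{13}$$
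Put $\omega=u_Y(X)$, $\omega'=u_Y(X')$ and $\theta=\sqrt{2\zeta}=2\sqrt{T/\nu}$. We claim that
$$\mathbb E_+\big[(\min(\omega,\omega')-\theta)_+\big]\le48\,T.\tag{14}$$

For $i\ge0$, let $\theta_i=2^i\theta$, $V_{ik}=\{x:\theta_i<u_k(x)\le2\theta_i\}$ and $\pi_{ik}=\mu_k(V_{ik})$. A nonempty $V\subset V_{ik}$ has $d(V)\le\mu_k(V)/\theta_i$. Since $\zeta/\theta_i^2\le1/2$, inequality (12) gives
$$\mu_k(V)\le\frac2{\theta_i}\max_V\varphi.$$
Apply this to $V=\{x'\in V_{ik}:\varphi(x')\le\varphi(x)\}$ and integrate over $x\in V_{ik}$ against $\mu_k$. The left side integrates to at least $\pi_{ik}^2/2$, so $\theta_i\pi_{ik}^2\le4\int_{V_{ik}}\varphi\,d\mu_k$. Summing,
$$\frac1K\sum_{i,k}\theta_i\pi_{ik}^2\le4\,\mathbb E[\varphi]\le4T.$$
Now $\min(\theta_i,\theta_j)=2^{-|i-j|/2}\sqrt{\theta_i\theta_j}$, and $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$. Hence the left side of (14) is at most
$$\frac2K\sum_k\sum_{i,j}\min(\theta_i,\theta_j)\,\pi_{ik}\pi_{jk}\le\frac{12}K\sum_{i,k}\theta_i\pi_{ik}^2\le48\,T.$$

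*Step 3: discarding two unlikely events.* Let $r_k(x)=\mu_k\{x':u_k(x')\ge u_k(x)\}$, $r=r_Y(X)$ and $b=\theta+48T$. By (14),
$$\mathbb E\Big[\sum_ku_k(X)^2r_k(X)\Big]=\mathbb E_+[\omega r]=\mathbb E_+[\omega\,\mathbb I\{\omega\le\omega'\}]\le b.\tag{15}$$

Set $h=196\,T/\tau$. By (14) and Markov's inequality, $\mathbb P_+\{\min(\omega,\omega')>h+\theta\}\le48T/h$. Given the label, $r$ is independent of $X'$, and it is smaller than $t$ with probability at most $t$. Since $X'$ has law $\mu$ under $\mathbb P_+$, it follows that $\mathbb P_+\{\varphi(X')>hr\}\le T/h$.

By the symmetry of $S$,
$$\tau\le2\,\mathbb E_+[S\,\mathbb I\{\omega\le\omega'\}]\le\frac{98\,T}h+2J,\qquad J=\mathbb E_+\big[S\,\mathbb I\{\omega\le h+\theta,\ \varphi(X')\le hr\}\big].$$
Thus $\tau\le4J$.

*Step 4: bounding $J$.* Suppose first that $S$ takes values in $\{0,1\}$. Fix $x$ and let $N=\{x':S(x,x')=1\}$. Split $N$ into the sets $N_j=N\cap\{2^j<\varphi\le2^{j+1}\}$ for $j\in\mathbb Z$, and $N_{-\infty}=N\cap\{\varphi=0\}$. With the convention $2^{-\infty}=0$, let $a_j\in\mathbb R^K$ have coordinates
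$$a_{jk}=u_k(x)\,\mathbb I\{u_k(x)\le h+\theta,\ 2^j\le h\,r_k(x)\}.$$
Then $\|a_j\|^2\le h+\theta$, and summing a geometric series gives
$$\sum_j2^{j+1}\|a_j\|^2\le4h\sum_ku_k(x)^2r_k(x).$$
By (13), the contribution of $x$ to $J$, divided by $\mu(x)$, is at most $\sum_j\langle a_j,v(N_j)\rangle$. By (12) and Cauchy–Schwarz,
$$\begin{aligned}\sum_j\langle a_j,v(N_j)\rangle&\le\sum_j\|a_j\|\Big(\sqrt\zeta\,d(N_j)+\sqrt{2^{j+1}d(N_j)}\Big)\\&\le\sqrt{\zeta(h+\theta)}\;d(N)+\Big(4h\,d(N)\sum_ku_k(x)^2r_k(x)\Big)^{1/2}.\end{aligned}$$
The average of $d(N)$ over $x\sim\mu$ is $K\mathbb E[S]$. Cauchy–Schwarz and (15) then yield
$$J\le\sqrt{\zeta(h+\theta)}\;K\mathbb E[S]+\sqrt{4hb\,K\mathbb E[S]}.$$
This extends to every rule $S=\int_0^1\mathbb I\{S>t\}\,dt$, because $J$ is linear in $S$ and the right side is concave in $\mathbb E[S]$.

Finally, $K\mathbb E[S]=R^+(S)+(K-1)R^-(S)\le2\nu$. Since $h\ge T$, we also have $T(h+\theta)\le hb$. Each of the two terms is therefore at most $\sqrt{8hb\nu}$, and $\tau^2\le16J^2\le512\,hb\nu$. Substituting $h$ and $b$,
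$$\tau^3\le512\cdot196\,\big(48\,\nu T^2+2\,\nu^{1/2}T^{3/2}\big).$$
Hence $T$ is at least a universal multiple of $\min\{\tau^{3/2}\nu^{-1/2},\ \tau^2\nu^{-1/3}\}$. ∎

### A.5 Proof of Lemma 1

The case $m=1$ is trivial, so let $m\ge2$. Write $S(x,x')=\langle F(x),F(x')\rangle$ with $\|F\|\le1$. Let $F_k=\mathbb E[F(X)\mid Y=k,\ X\in A]$, let $\bar F$ be the average of the $F_k$, and put $\Delta=K^{-1}\sum_k\|F_k-\bar F\|^2$. Then
$$R^+(S_A)=\pi^2(\|\bar F\|^2+\Delta),\qquad R^-(S_A)=\pi^2\Big(\|\bar F\|^2-\frac\Delta{K-1}\Big).$$
On $A$, the list $X$ is a uniform $m$-subset, and $Y$ is uniform in it. By Cauchy–Schwarz and the variance formula for sampling without replacement,
$$\Delta=\mathbb E\Big[\Big\langle F(X),\frac1m\sum_{k\in X}(F_k-\bar F)\Big\rangle\ \Big|\ X\in A\Big]\le\Big(\Delta\,\frac{K-m}{m(K-1)}\Big)^{1/2}.$$
Therefore
$$R^+(S_A)-R^-(S_A)\le\pi^2\frac{K(K-m)}{m(K-1)^2}\le\frac{\pi^2}m.\qquad∎$$

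### A.6 Proof of Theorem 3, Part 2

**One type of list.** Let $m=\max\{1,\lfloor\sqrt{\nu/\tau}\rfloor\}\le K$. Independently of $Y$, let $X$ be an $m$-list with probability $\sqrt\tau$, and a blank symbol $*$ otherwise. By Section 5.2, accepting intersecting lists gives $R^+=\tau$ and $R^-\le\alpha$. Pairs involving a blank contribute equally to $R^+$ and $R^-$, so Lemma 1 gives
$$\mathrm{ROC}_{\ker}(\alpha)\le\alpha+\tau/m\le\alpha+\min\{\tau,\ 2\tau^{3/2}\nu^{-1/2}\}.\tag{16}$$

It remains to obtain a bound of order $\alpha+\Theta$, where $\Theta=\tau^2/\min(\nu,\nu^{1/3})$. Suppose that $\tau>\min(1,\nu)/16$. Then $\Theta\ge\tau/16$ if $\nu\le1$, and $\Theta\ge\tau^{3/2}\nu^{-1/2}/4$ if $\nu\ge1$, so (16) suffices. We may thus assume that $\tau\le\min(1,\nu)/16$. Since $\alpha\le\tau$, this forces $K\ge16$.

**Two types of lists.** Set
$$\pi_2=\frac{\min(1,\sqrt\nu)}4,\qquad\pi_1=\frac\tau{\pi_2},\qquad m_1=\lceil\nu^{1/3}\rceil,\qquad m_2=\Big\lfloor\min\Big\{\frac\nu{4\tau m_1},\sqrt{\frac K2}\Big\}\Big\rfloor.$$
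Then $\pi_1,\pi_2\le1/4$, $m_1\le K$ and $m_2\ge2$. Treating $\nu\le1$ and $\nu\ge1$ separately, one checks that
$$\frac{\pi_1^2}{m_1}\le16\,\Theta,\qquad\frac\nu{m_2^2}\le\max\Big\{\frac{64\,\tau^2m_1^2}\nu,\ 8\alpha\Big\}\le\max\{256\,\Theta,\ 8\alpha\}.\tag{17}$$

Choose a prime $q\in[m_2,2m_2]$ and a set $I\subset\mathbb F_q$ of size $m_2$. Since $m_2q\le K$, at least half of the labels can be arranged in disjoint blocks, each identified with $I\times\mathbb F_q$. Given $Y$, the observation is of one of three distinguishable types.

- *Type 1*, with probability $\pi_1$: an $m_1$-list.
- *Type 2*, with probability $\pi_2$ if $Y$ lies in a block: that block, together with a uniform polynomial of degree at most $2$ whose graph contains $Y$. There are $q^2$ such polynomials. The posterior is uniform on the graph over $I$, which is a set of $m_2$ labels.
- *Blank*, with the remaining probability, which is at least $1/2$.

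Accept a pair when it has one observation of type 1 and one of type 2, and their sets of labels intersect. This rule has $R^+\ge\pi_1\pi_2=\tau$. By (3), it has $R^-\le4\pi_1\pi_2m_1m_2/K\le\alpha$. Thus $\mathrm{ROC}^*(\alpha)\ge\tau$.

Now let $S$ be a kernel with $R^-(S)\le\alpha$, and let $S_*,S_1,S_2$ be its restrictions to the three types. Every class is blank with probability at least $1/2$, so $R^+(S_*)\le S(*,*)\le4\alpha$. By Lemma 1, $R^+(S_1)\le\alpha+\pi_1^2/m_1$.

Pairs of identical type 2 observations contribute at most $\pi_2^2/q^2\le\nu/m_2^2$ to $R^+(S_2)$. Two distinct type 2 observations share at most two labels. For them $\eta\le2/m_2^2\le1/2$, and hence $\eta\le4(1-\eta)/m_2^2$. By (3), such pairs contribute at most $4\nu/m_2^2$. Inequality (5) now gives
$$R^+(S)\le3\Big(5\alpha+\frac{\pi_1^2}{m_1}+\frac{5\nu}{m_2^2}\Big),$$
which is at most a universal multiple of $\alpha+\Theta$ by (17). The better of the two constructions gives the stated bound. ∎
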